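\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{D_{\mathrm{H}}^2}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
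\newcommand{\Os}{\mathcal{O}_{\star}}
\newcommand{\Sol}{\Sigma_{\mathrm{ol}}}
\newcommand{\richlqr}{\textsf{RichLQR}}

\title{The Price of Trajectory Mismatch in\\ Linear Quadratic Control from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the LQR with rich observations, a linear plant is seen only through an unknown nonlinear camera. A near-optimal policy can be learned from polynomially many trajectories, but its decoder is guaranteed only on the state distribution used to train it. We determine how far beyond that distribution any algorithm can reach. Suppose a learner practices on one plant and must then regulate another through the same camera. For every such pair we define an exponent $\cI$: the KL divergence from the regulated state of the second plant to a set of Gaussians described by a linear matrix inequality in the first. We prove that about $e^{\cI}$ samples are necessary, even with known dynamics, unbounded inputs, state labels and linear decoders. Under regularity conditions, about $e^{\cI}$ samples also suffice. For instance, moving to a noisier plant has polynomial cost, while moving to a slightly quieter one can have cost exponential in the dimension. The key step shows that no nonlinear feedback explores a Gaussian target better than a linear one. We also find the exact exponents for open-loop exploration and, on an isotropic plant, for a cost that is revealed only after training.
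\end{abstract}

\section{Introduction}

A controller that acts on images must first learn to read the state from them. This step is expensive, so one would like to do it once and reuse the result when the plant or the objective changes. For finitely many latent states such reuse is well understood: in a block MDP, one exploration phase of polynomial length serves every reward function \citep{du,homer}.

For continuous states, \citet{source} introduced the \richlqr{}, in which the latent dynamics are linear and the cost is quadratic. They showed that it can be learned with sample complexity polynomial in the latent dimension and in the capacity of a decoder class. Their main obstacle, which they call \emph{trajectory mismatch}, is that a decoder fitted under one state distribution may fail under another. Their algorithm therefore retrains the decoder along the trajectory of the controller it will eventually deploy. The resulting guarantee covers one plant and one cost.

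It is natural to hope for more. The plant is controllable, so the learner can steer the mean of the state anywhere and collect whatever data a later task might need. In this paper we measure exactly how much this freedom is worth.

\subsection{LQR with Rich Observations and a Change of Plant}

The learner trains on a \emph{source} plant
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\cN(0,W),\qquad y_t\sim q(\cdot\mid x_t),
\end{equation}
with $x_t\in\R^d$. It sees the observations $y_t\in\cY$ and the costs $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. We call $q$ the \emph{camera}. The learner then returns a policy, mapping observation histories to inputs, for a \emph{target} plant $(A',B',W',Q',R')$ with the same camera. Both plants are known, and the camera is not. We keep the assumptions of \citet{source} on the observations.

\begin{assumption}[Decodability, realizability and growth]\label{ass:obs}
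The learner has a finite class $\F$ of maps $\cY\to\R^d$. Some $f_\star\in\F$ satisfies $f_\star(y)=x$ whenever $y$ is emitted from $x$. For some $L\geq 1$, we have $\|f(y)\|\le L\max\{1,\|f_\star(y)\|\}$ for all $f\in\F$ and $y\in\cY$.
\end{assumption}

\begin{assumption}[Plants]\label{ass:plant}
$A$ is stable, and $\cC_j:=[A^{j-1}B\mid\dots\mid B]$ has rank $d$ at $j=\kappa$. The pair $(A',B')$ is stabilizable. Moreover $W,W',R,R'\succ0$ and $Q,Q'\succeq I$.
\end{assumption}

Let $P$ solve the Riccati equation of the target, let $H=R'+B'^\top PB'$, and let $K=-H^{-1}B'^\top PA'$ be its optimal gain. Let $\Gamma$ be the steady-state covariance of the target under $u=Kx$. We write $\Reg(\pi)$ for the excess cost per step of a policy $\pi$ over $T$ steps of the target (Section~\ref{sec:prelim}).

\paragraph{The mismatch exponent.}
Let $\cU_j$ be the range of $\cC_j$, with $\cU_0=\{0\}$. A \emph{design} is a tuple $(\Phi_0,\dots,\Phi_{\kappa-1},Z)$ of $d\times d$ matrices such that $Z\succeq0$ and the range of $\Phi_j-A^j$ lies in $\cU_j$. Its covariance is
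\begin{equation}\label{eq:design}
\Sigma=Z+\sum_{j=0}^{\kappa-1}\Phi_jW\Phi_j^\top .
\end{equation}
Here $\Phi_j$ is what remains of a disturbance after $j$ steps of linear feedback, and $Z$ is noise that the learner adds on purpose. The set $\cR$ of all such covariances depends only on the source. By a Schur complement, membership in $\cR$ is a linear matrix inequality in $\Sigma$ and the $\Phi_j$. We define
\begin{equation}\label{eq:I}
\cI:=\min_{\Sigma\in\cR}\KL\big(\cN(0,\Gamma)\,\|\,\cN(0,\Sigma)\big).
\end{equation}
Our main result is a lower bound that holds for every pair of plants.

\begin{theorem}[Main theorem]\label{thm:lower}
Fix plants satisfying Assumption~\ref{ass:plant} and integers $T\ge1$ and $m\ge100T$. There is a class $\F$ of $2^{md}$ linear decoders with the following property. Consider any learner that collects $N$ observations, with arbitrary inputs and with the true states revealed during training. Suppose that
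\[
\Delta:=\sqrt{\cI}-\sqrt{\ln(1+100N/m)}\ \ge\ 27 .
\]
Then for some camera satisfying Assumption~\ref{ass:obs} with $L=3$, with probability at least $1/5$,
\[
\Reg(\widehat\pi)\ \ge\ 10^{-6}\,\lambda_{\min}(W')\cdot\min\big\{\tr(K^\top HK),\ \Delta^2\big\}.
\]
\end{theorem}

The exponent cannot be improved. Below, $\Os$ hides factors polynomial in $d$, $\kappa$, $T$, $\ln n$ and the norms listed in Section~\ref{sec:prelim}, and $\bar n:=n/\ln(2|\F|/\delta)$.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{ass:obs} and~\ref{ass:plant} hold, that $A$ is invertible and that $A'$ is stable. There is a learner that sees only observations and costs, runs $(\kappa+1)n$ episodes of length at most $2\kappa+1$, and has the following guarantee. If $\ln\bar n\ge\cI$, then with probability at least $1-\delta$,
\[
\Reg(\widehat\pi)\le\Os\Big(\exp\Big(-\big(\sqrt{\ln\bar n}-\sqrt{\cI}\big)^2\Big)\Big).
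\]
\end{theorem}

The threshold is thus at about $e^{\cI}\ln|\F|$ samples. It is easiest to see when the dimension grows and everything else stays fixed.

\begin{corollary}[Dichotomy]\label{cor:copies}
Fix plants as in Theorem~\ref{thm:upper} with $K\ne0$ and exponent $\cI$. Replace each plant by $k$ independent copies, viewed through one joint camera. Let $T$ and $\ln|\F|$ be polynomial in $k$.
\begin{enumerate}
\item If $\Gamma\in\cR$, then $\mathrm{poly}(k,1/\varepsilon)$ observations suffice for excess cost $\varepsilon$.
\item If $\Gamma\notin\cR$, then $\cI>0$. For each $\eta\in(0,1)$, $e^{(1+\eta)k\cI}$ observations give excess cost $e^{-\Omega(k)}$. With $e^{(1-\eta)k\cI}$ observations, the worst-case excess cost is $\Omega(k)$, a constant fraction of the optimal cost.
\end{enumerate}
\end{corollary}

When the two plants coincide, $\Gamma\in\cR$, in agreement with \citet{source}. A small change can end this. Consider
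\begin{equation}\label{eq:iso}
A=\tfrac12I,\qquad B=W=Q=R=I,
\end{equation}
and let the target differ only in that $W'=\beta I$. The sample complexity is polynomial in $d$ for each fixed $\beta\ge0.95$, and exponential in $d$ for each fixed $\beta\le0.94$ (Section~\ref{sec:examples}). The optimal gain is the same for all $\beta$, so the difficulty lies entirely in perception.

\subsection{Our Approach}

A learner can move the mean of the state at will, but it cannot cancel a disturbance before its inputs have had time to act. If the target's state is more concentrated than this limit allows, then the target spends most of its time in a region that training rarely enters. We hide the unknown part of the camera in that region.

\paragraph{Key challenge: Nonlinear exploration.}
Definition~\eqref{eq:I} accounts only for linear feedback. A learner may use nonlinear, randomized and history-dependent feedback, and may coordinate its inputs across subsystems. A sharp lower bound must show that none of this makes the rare region more likely, at the level of the exponent.

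\paragraph{Our solution: A supermartingale.}
Let $\ell$ be the likelihood ratio between the two Gaussians at the optimum of \eqref{eq:I}. From the first-order conditions for \eqref{eq:I} we build a supermartingale, which shows that $\E\,\ell(x_t)\le1$ under \emph{every} policy on the source. Under the target, $\ell$ is typically close to $e^{\cI}$, so its superlevel sets are the regions we need. The deployed policy then has two choices. It can stay in the region and act on poor state estimates, or it can leave and pay for the detour. These give the two terms of the minimum in Theorem~\ref{thm:lower}.

\subsection{Technical Preliminaries}\label{sec:prelim}

\paragraph{Interaction model.}
The number and lengths of the training episodes are fixed in advance, and $N$ is the total number of observations. Each episode starts from the open-loop steady state $\cN(0,\Sol)$, where $\Sol=A\Sol A^\top+W$. Inputs may depend on everything seen so far.

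\paragraph{Excess cost.}
The target starts from $x_0\sim\cN(0,\Gamma)$. With $\|x\|_M^2=x^\top Mx$, its objective is
\[
J_T(\pi)=\frac1T\,\E_\pi\Big[\sum_{t<T}\big(\|x_t\|_{Q'}^2+\|u_t\|_{R'}^2\big)+\|x_T\|_P^2\Big].
\]
The steady-state starts and the terminal cost differ from the conventions of \citet{source}. They remove boundary effects and make $\pi_\infty(y)=Kf_\star(y)$ exactly optimal. The Riccati equation gives
\begin{equation}\label{eq:riccati}
\|x\|_{Q'}^2+\|u\|_{R'}^2+\|A'x+B'u\|_P^2-\|x\|_P^2=\|u-Kx\|_H^2 ,
\end{equation}
and summing over time yields
\begin{equation}\label{eq:reg}
\Reg(\pi):=J_T(\pi)-J_T(\pi_\infty)=\frac1T\sum_{t<T}\E_\pi\|u_t-Kx_t\|_H^2 .
\end{equation}

\paragraph{Gaussian likelihood ratios.}
Write $\KL(\Gamma\|\Sigma)$ for the divergence between centered Gaussians and $\ell=d\cN(0,\Gamma)/d\cN(0,\Sigma)$ for their likelihood ratio. Let $\psi(\mu)=\mu-1-\ln\mu$, and let $\mu_i$ be the eigenvalues of $\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}$. In the corresponding eigenbasis,
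\begin{equation}\label{eq:llr}
\KL(\Gamma\|\Sigma)=\frac12\sum_i\psi(\mu_i),\qquad
\ln\ell(\Gamma^{1/2}z)=\KL(\Gamma\|\Sigma)+\frac12\sum_i(\mu_i-1)(z_i^2-1).
\end{equation}
Since $\psi(\mu)\ge(\mu-1)^2/(2\max\{1,\mu\})$, we also have
\begin{equation}\label{eq:frob}
\sum_i(\mu_i-1)^2\le4h\,\KL(\Gamma\|\Sigma)\qquad\text{if }\Gamma\preceq h\Sigma\text{ and }h\ge1 .
\end{equation}

\paragraph{Linear explorers and asymptotic notation.}
A \emph{linear explorer for} $\Sigma$ is a rule $u_t=\sum_{s\le t}F_{t,s}x_s+G_t\zeta$ for $t<\kappa$, with $\zeta\sim\cN(0,I)$, under which $x_\kappa\sim\cN(0,\Sigma)$ in the source. In upper bounds only, $\Psi\ge2$ bounds
\begin{itemize}
\item the sums $\sum_j\|A^j\|$ and $\sum_j\|A'^j\|$;
\item the operator norms of $A^{-\kappa}$, $B$, $\cC_\kappa^\dagger$, $W$, $W^{-1}$, $Q$, $B'$, $K$, $H$, $W'^{-1}$ and $\Gamma$;
\item the operator norms of the gains and state covariances of the explorer in use.
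\end{itemize}
We take $n\ge3$, and $\Os(\cdot)$ hides a factor $(\Psi d\kappa T\ln n)^c$ for an absolute constant $c$.

\subsection{Related Work}

The closest work is that of \citet{source}. They identify trajectory mismatch but prove no lower bound for it. Their lower bound concerns output noise, which breaks decodability. \citet{dmrv} and \citet{dr} obtain perception maps that are accurate over a whole region, using smoothness and dense sampling. Other lower bounds for rich observations construct special latent MDPs \citep{song,amortila}. Those for linear control rest on unknown dynamics \citep{tsiamis,lee}. Here the dynamics are known, and the bound applies to each pair of plants. Positive results on transferring representations are available for low-rank MDPs \citep{agarwal}.

Several ideas come from elsewhere. For two \emph{fixed} distributions, a threshold at $e^{\KL}$ samples is known in importance sampling \citep{cd}. Our task is to optimize over all distributions that a controller can produce. The inequality $\E\,\ell\le1$ characterizes reverse information projections \citep{li,ghk}. Linear feedback is optimal for exponential-quadratic costs \citep{jacobson}, and our supermartingale is a verification argument of that kind. Reachable covariances are the subject of covariance steering \citep{cgp}. The testing step follows Assouad's method \citep{tsybakov}. Our algorithm trains one decoder per time step, as in \citet{rb} and \citet{source}. It uses costs as supervision, as in \citet{tian}, and uses the process noise to compare trajectory laws, as in \citet{kakade}.

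\section{The Mismatch Exponent}

This section states the three ingredients of Theorems~\ref{thm:lower} and~\ref{thm:upper} and then evaluates $\cI$ in examples. The proofs are in the appendix.

\subsection{Linear Exploration Is Optimal}

For a design with covariance $\Sigma$, put $D=\Sigma^{-1}(\Sigma-\Gamma)\Sigma^{-1}$. Call the design \emph{stationary} if
\begin{equation}\label{eq:kkt}
D\succeq0,\qquad DZ=0,\qquad v^\top D\Phi_j=0\quad\text{for all }j<\kappa\text{ and }v\in\cU_j .
\end{equation}

\begin{theorem}[Optimality of linear exploration]\label{thm:ripr}
Every $\Sigma\in\cR$ has a linear explorer. The minimum in \eqref{eq:I} is attained, and a design attains it if and only if it is stationary. For such a design, $\Gamma\preceq\Sigma$, and $\ell=d\cN(0,\Gamma)/d\cN(0,\Sigma)$ satisfies
\begin{equation}\label{eq:evalue}
\E\,\ell(x_t)\le1
\end{equation}
for every $t\ge0$ and every causal choice of inputs to the source. Consequently $\KL(\cN(0,\Gamma)\|\nu)\ge\cI$ for every state law $\nu$ that any policy can produce.
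\end{theorem}

If $\cN(0,\Sigma)$ were known to be the closest point of a convex set of laws, then \eqref{eq:evalue} would follow on that set by differentiation. It is chosen only among Gaussians, which do not form such a set. The content of the theorem is that it remains closest among all reachable laws.

\subsection{A Camera with a Blind Spot}\label{sec:camera}

For use in Section~\ref{sec:ext}, we let the target depend on a random index $\theta$. Suppose that in a fixed orthonormal basis, for all $\theta$,
\[
W'_\theta\succeq\omega I,\qquad K_\theta^\top H_\theta K_\theta\succeq\mathrm{diag}(\gamma_1,\dots,\gamma_d),
\]
where $\omega>0$ and $\gamma_i\ge0$. Put $r=\sqrt\omega/100$. Given regions $\Omega_\theta\subseteq\R^d$, the \emph{blind spot} is
\[
S_\theta=\{x\in\Omega_\theta:\|x\|\ge3r\sqrt d\}.
\]
The camera has a secret $\Xi\in\{\pm1\}^{d\times m}$. Outside $S_\theta$ it emits $y=(x,0)\in\R^{d}\times\R^m$. Inside $S_\theta$ it draws a uniform \emph{tag} $j\in[m]$ and emits $y=(x+r\Xi e_j,\,e_j)$. The decoders are the linear maps
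\[
f_\Xi(z,a)=z-r\Xi a .
\]
All observations lie in $\cY=\{(z,0)\}\cup\{(z,e_j):\|z\|\ge2r\sqrt d\}$. On this set $\frac12\|z\|\le\|f_\Xi(z,a)\|\le\frac32\|z\|$ for every $\Xi$. Hence Assumption~\ref{ass:obs} holds with $L=3$. The class $\F=\{f_\Xi\}$ does not depend on $\theta$.

\begin{lemma}[Cost of a blind spot]\label{lem:blind}
Let $m\ge100T$ and $s\ge1$. Draw $\Xi$ uniformly and independently of $\theta$. Suppose that:
\begin{enumerate}
\item[(i)] for each $\theta$, with probability at least $0.9$ over $g\sim\cN(0,I)$, we have $\Gamma_\theta^{1/2}(g+v)\in\Omega_\theta$ for all $\|v\|\le s+1$;
\item[(ii)] the expected number of distinct tags seen in training is at most $m/100$.
\end{enumerate}
Then, even if the learner is told $\theta$ after training, with probability at least $1/5$,
\[
\Reg(\widehat\pi)\ge\varepsilon_0:=\omega\min\Big\{10^{-6}\sum_i\gamma_i,\ s^2/100\Big\}.
\]
\end{lemma}

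\subsection{A Matching Algorithm}\label{sec:alg}

The algorithm imitates a linear explorer, replacing states by decoded states. Let $[v]_b$ be the projection of $v$ onto the ball of radius $b$. Radii $b\le\bar b$ of size $\Os(1)$ are fixed in Appendix~\ref{app:upper}. For $s=0,\dots,\kappa$, perform the following steps.
\begin{enumerate}
\item \textbf{Roll in.} In each of $n$ episodes, play $u_t=\sum_{i\le t}F_{t,i}[\hat f_i(y_i)]_b+G_t\zeta$ for $t<s$, and record $y_s$.
\item \textbf{Probe.} Draw $\xi$ uniformly from $\{\pm1\}^d$. Play $\cC_\kappa^\dagger\xi$ over the next $\kappa$ steps and then play $0$. Record the label $z=\frac12c_{s+\kappa}A^{-\kappa}Q^{-1}\xi$.
\item \textbf{Regress.} Let $\hat f_s\in\F$ minimize the sum of $\|[f(y_s)]_{\bar b}-[z]_{\bar b}\|^2$ over these episodes.
\end{enumerate}
The final policy is $\widehat\pi(y)=K[\hat f_\kappa(y)]_b$.

\begin{proposition}[Guarantee for the algorithm]\label{prop:upper}
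Run the algorithm with a linear explorer for $\Sigma$. With probability at least $1-\delta$, the following holds for all targets obeying the bound $\Psi$, all $h\ge1$ with $\Gamma\preceq h\Sigma$, and all $\lambda\ge0$. With $\mathsf D=\KL(\Gamma\|\Sigma)$,
\[
\Reg(\widehat\pi)\le\Os\Big(\bar n^{-1}\exp\big(\mathsf D+2\sqrt{h\mathsf D\lambda}+(h-1)\lambda\big)+e^{-\lambda}\Big).
\]
\end{proposition}

Invertibility of $A$ is used only to form the labels. If states are revealed in training, one takes $z=x_s$ and drops this condition.

\subsection{Examples}\label{sec:examples}

\paragraph{Matched changes and added noise.}
Suppose that $W'\succeq W$ and that the ranges of $A'-A$ and $B'$ lie in that of $B$. Then $A'+B'K=A+BF$ for some $F$. The matrices $\Phi_j=(A+BF)^j$ are admissible in a design, and $\Gamma\succeq\sum_{j<\kappa}\Phi_jW\Phi_j^\top$. Hence $\cI=0$, however large the change.

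\paragraph{Full actuation.}
If $\kappa=1$, then $\cR=\{\Sigma\succeq W\}$. Choose coordinates in which $W=I$ and $\Gamma=\mathrm{diag}(\sigma_i)$. The choice $\Sigma=\mathrm{diag}(\max\{1,\sigma_i\})$ satisfies \eqref{eq:kkt}, so
\begin{equation}\label{eq:water}
\cI=\frac12\sum_{i:\,\sigma_i<1}\psi(\sigma_i),\qquad\sigma_i\text{ the eigenvalues of }W^{-1}\Gamma .
\end{equation}
For the plant \eqref{eq:iso} with $W'=\beta I$, we have $P=pI$ with $p=(1+\sqrt{65})/8$. Then $\Gamma=\beta vI$ with $v=(1-\frac1{4(1+p)^2})^{-1}\approx1.058$. Thus $\cI=0$ for $\beta\ge1/v\approx0.945$, and $\cI=\frac d2\psi(\beta v)$ below that value.

\paragraph{A change in the dynamics alone.}
Let $A=\left(\begin{smallmatrix}1/2&1\\0&1/2\end{smallmatrix}\right)$, $B=(0,1)^\top$, $W=Q=I$ and $R=1$. Let the target be the same except that $A'=I/2$. The first row of $\Phi_1$ must equal that of $A$, so every $\Sigma\in\cR$ has $\Sigma_{11}\ge9/4$. But $\Gamma_{11}=4/3$. Removing one coupling therefore puts this pair in the exponential case of Corollary~\ref{cor:copies}.

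\section{Extensions}\label{sec:ext}

\paragraph{Exploring without feedback.}
The first two phases of the algorithm of \citet{source} use open-loop inputs, and only the third uses feedback. We can compute the price of omitting feedback for every plant. Call a learner \emph{open-loop} if it fixes the inputs of each episode before that episode starts.

\begin{corollary}\label{cor:ol}
For open-loop learners, Theorems~\ref{thm:lower} and~\ref{thm:upper} hold with $\cI$ replaced by $\cI_{\mathrm{ol}}=\frac12\sum_{\sigma_i<1}\psi(\sigma_i)$, where the $\sigma_i$ are the eigenvalues of $\Sol^{-1}\Gamma$.
\end{corollary}

This applies when the target is the source itself. For the plant \eqref{eq:iso} it gives $\cI_{\mathrm{ol}}=\frac d2\psi(3v/4)=\Omega(d)$, while $\cI=0$.

\paragraph{Targets revealed after training.}
Now suppose that during training the learner knows only a family $\cT$ containing the target. Let the source be \eqref{eq:iso}. Let $\cT$ be a compact family of stable targets with $d$ inputs, closed under conjugating all five matrices by an orthogonal matrix. Assume that throughout $\cT$ we have $W'\succeq I$ and $K^\top HK\succeq\gamma I$, and that $\Gamma$ has condition number at most $h$. Since $\Gamma\succeq I$, each of these targets alone has $\cI=0$. Define
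\[
\cI_\cT=\max_{\cT}\Big(\frac d2\ln\frac{\tr\Gamma}d-\frac12\ln\det\Gamma\Big),\qquad C_h=136h^2 .
\]

\begin{theorem}[Unknown target]\label{thm:family}
\leavevmode
\begin{enumerate}
\item There is a class of $2^{100Td}$ linear decoders with the following property. Suppose a learner collects $N$ state-labeled observations, and $\Delta:=\sqrt{\cI_\cT}-\sqrt{\ln(100N)}\ge C_h$. Then for some camera satisfying Assumption~\ref{ass:obs} with $L=3$ and some target in $\cT$, with probability at least $1/5$,
\[
\Reg(\widehat\pi)\ge\min\{10^{-6}\gamma d,\ \Delta^2/(100C_h^2)\}.
\]
\item If $\lambda\ge1$ and $\ln\bar n\ge\cI_\cT+C_h(\sqrt{\cI_\cT\lambda}+\lambda)$, then $\Os(n)$ episodes suffice for $\Reg(\widehat\pi)\le\Os(e^{-\lambda})$ on all targets in $\cT$ at once, with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Consider the case where only the state cost changes, with $I\preceq Q'\preceq(1+\rho)I$ and $0<\rho\le1$. We show in Appendix~\ref{app:ext} that one can take $\gamma=1/8$ and $h=1+\Theta(\rho)$, and that
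\begin{equation}\label{eq:specht}
\cI_\cT=\frac d2\,\psi\Big(\frac{\ln h}{h-1}\Big)-O(1)=\Theta(\rho^2d)-O(1).
\end{equation}
A training phase of polynomial length therefore serves all of these costs if and only if $\rho=O(\sqrt{\ln d/d})$. In particular, reward-free exploration in the \richlqr{} takes exponentially many samples, in contrast with block MDPs.

\section{Discussion}
\label{sec:discussion}

We have shown that polynomial guarantees for the \richlqr{} extend to targets whose regulated state can be reproduced, up to logarithmic divergence, by linear feedback on the training plant. Beyond those, each additional nat of divergence multiplies the sample size by about $e$. Some questions remain.
\begin{itemize}
\item Our upper bound assumes known plants. Its polynomial factor involves $\|A^{-\kappa}\|$ and the explorer's gains, which can be large when $\kappa$ is large. The lower bound has no such dependence.
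\item The decoders in our construction are linear, but the camera is discontinuous at the edge of the blind spot. We do not know the exponent for cameras that are Lipschitz in the state.
\item Theorem~\ref{thm:family} uses rotational symmetry. Is there an explicit formula for general families of targets?
\end{itemize}

\appendix

\section*{Organization of the Appendix}
Appendix~\ref{app:ripr} proves Theorem~\ref{thm:ripr}. Appendix~\ref{app:lower} proves the lower bound and Appendix~\ref{app:upper} the upper bound. Appendix~\ref{app:ext} proves the corollaries and Theorem~\ref{thm:family}.

\section{Proof of Theorem~\ref{thm:ripr}}\label{app:ripr}

\paragraph{Step 1: Explorers.}
Fix a design. The state at time $\kappa$ is
\[
x_\kappa=A^\kappa x_0+\cC_\kappa u_{0:\kappa-1}+\sum_{j<\kappa}A^jw_{\kappa-1-j}.
\]
Start from the inputs $u_{0:\kappa-1}=\cC_\kappa^\dagger(Z^{1/2}\zeta-A^\kappa x_0)$. For each $1\le j<\kappa$, add $\cC_j^\dagger(\Phi_j-A^j)w_{\kappa-1-j}$ to the last $j$ inputs. This is causal, because $w_t=x_{t+1}-Ax_t-Bu_t$. Substituting this expression recursively puts the rule in the form of a linear explorer. The result is $x_\kappa=Z^{1/2}\zeta+\sum_j\Phi_jw_{\kappa-1-j}$, which has covariance \eqref{eq:design}.

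\paragraph{Step 2: Minimizers exist and are stationary.}
Since $\Phi_0=I$, every design has $\Sigma\succeq W$. As the design tends to infinity, so do $\|\Sigma\|$ and hence $\ln\det\Sigma$. The minimum is therefore attained.

The gradient of $\KL(\Gamma\|\Sigma)$ in $\Sigma$ is $D/2$. At a minimizer, adding a small multiple of $vv^\top$ to $Z$ shows that $D\succeq0$. Rescaling $Z$ gives $\tr(DZ)=0$, so $DZ=0$. For $v\in\cU_j$ and any vector $a$, perturbing $\Phi_j$ along $\pm va^\top$ gives $v^\top D\Phi_jWa=0$. This proves \eqref{eq:kkt}.

\paragraph{Step 3: Consequences of stationarity.}
Fix any stationary design. Since $D\succeq0$, we have $\Gamma\preceq\Sigma$, so $\Lambda:=\Gamma^{-1}-\Sigma^{-1}\succeq0$. As $I+\Sigma\Lambda=\Sigma\Gamma^{-1}$,
\[
\ell(x)=\det(I+\Sigma\Lambda)^{1/2}e^{-x^\top\Lambda x/2}.
\]
For $S\succeq0$, define the symmetric matrix $D(S)=\Lambda(I+S\Lambda)^{-1}=(I+\Lambda S)^{-1}\Lambda$. A Gaussian integral gives
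\[
g_S(z):=\E_{\eta\sim\cN(0,S)}\,e^{-(z+\eta)^\top\Lambda(z+\eta)/2}=\det(I+S\Lambda)^{-1/2}e^{-z^\top D(S)z/2}.
\]
Direct multiplication shows that
\begin{equation}\label{eq:resolvent}
D(\Sigma)=D,\qquad D(S)-D=D(\Sigma-S)\,D(S),
\end{equation}
where the right side is the product of the three matrices $D$, $\Sigma-S$ and $D(S)$.

For $0\le i\le\kappa$, put $S_i=\sum_{j<i}\Phi_jW\Phi_j^\top$ and $D_i=D(S_i)$. Let $v\in\cU_i$. The spaces $\cU_j$ increase with $j$, so \eqref{eq:kkt} gives $v^\top D\Phi_j=0$ for all $j\ge i$. Together with $DZ=0$, this shows that $v^\top D$ annihilates $\Sigma-S_i$. By \eqref{eq:resolvent},
\begin{equation}\label{eq:agree}
D_iv=Dv\qquad\text{for all }v\in\cU_i .
\end{equation}
Let $\Pi_i$ be the orthogonal projection onto $D^{1/2}\cU_i$, and let $E_i=D^{1/2}\Pi_iD^{1/2}$. Then
\begin{equation}\label{eq:Ei}
0=E_0\preceq E_1\preceq\dots\preceq E_\kappa,\qquad E_iv=Dv\ \ (v\in\cU_i),\qquad E_i\Phi_i=0\ \ (i<\kappa).
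\end{equation}
The last identity holds because, by \eqref{eq:kkt}, the range of $D^{1/2}\Phi_i$ is orthogonal to $D^{1/2}\cU_i$.

\paragraph{Step 4: The supermartingale.}
Define
\[
V_i(z)=g_{S_i}(z)\,e^{z^\top E_iz/2}=\det(I+S_i\Lambda)^{-1/2}e^{-z^\top(D_i-E_i)z/2}.
\]
By \eqref{eq:agree} and \eqref{eq:Ei}, $V_i$ is invariant under translation by $\cU_i$. Fix $i<\kappa$ and any $x,u$, and put $z=A^{i+1}x+A^iBu$. For $w\sim\cN(0,W)$,
\begin{align*}
\E\,V_i\big(A^i(Ax+Bu+w)\big)
&=\E\,V_i(z+\Phi_iw)&&\text{since }(\Phi_i-A^i)w\in\cU_i\\
&=g_{S_{i+1}}(z)\,e^{z^\top E_iz/2}&&\text{since }E_i\Phi_i=0\\
&\le V_{i+1}(z)&&\text{since }E_i\preceq E_{i+1}\\
&=V_{i+1}(A^{i+1}x)&&\text{since }A^iBu\in\cU_{i+1}.
\end{align*}
For $t\ge\kappa$ and any causal inputs, iterating this inequality gives
\[
\E\,e^{-x_t^\top\Lambda x_t/2}=\E\,V_0(x_t)\le\E\,V_\kappa(A^\kappa x_{t-\kappa}).
\]
Since $\cU_\kappa=\R^d$, the function $V_\kappa$ is the constant $\det(I+S_\kappa\Lambda)^{-1/2}$. From $DZ=0$ and $D=(I+\Lambda\Sigma)^{-1}\Lambda$ we get $\Lambda Z=0$, so $S_\kappa\Lambda=\Sigma\Lambda$. This proves \eqref{eq:evalue} for $t\ge\kappa$. For $t<\kappa$, extend the episode to negative times with zero inputs, which is possible because $x_0\sim\cN(0,\Sol)$.

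\paragraph{Step 5: Optimality.}
Let $\nu$ be any reachable state law. The Donsker--Varadhan inequality and \eqref{eq:evalue} give
\[
\KL(\cN(0,\Gamma)\|\nu)\ge\E_{\cN(0,\Gamma)}\ln\ell-\ln\E_\nu\ell\ge\KL(\Gamma\|\Sigma).
\]
By Step 1 this covers every Gaussian in \eqref{eq:I}, so every stationary design is a minimizer.\qed

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:blind}}

We may assume $\varepsilon_0>0$. Let $\mathcal G$ be the event $\Reg(\widehat\pi)<\varepsilon_0$, and suppose for contradiction that $\P(\mathcal G)>4/5$. Run $\widehat\pi$ once on the target, and draw $t$ uniformly from $\{0,\dots,T-1\}$. All probabilities below include $\theta$, $\Xi$, the training and this run. We omit the subscript $\theta$.

\paragraph{Step 1: A good policy stays well inside the blind spot.}
Let $x_t^\star$ be the trajectory of $u=Kx$ with the same initial state and noise. Given $\theta$, we have $x_t^\star\sim\cN(0,\Gamma)$. The differences $\tilde x_t=x_t-x_t^\star$ and $\tilde u_t=u_t-Kx_t^\star$ satisfy
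\[
\tilde x_0=0,\qquad\tilde x_{t+1}=A'\tilde x_t+B'\tilde u_t,\qquad\tilde u_t-K\tilde x_t=u_t-Kx_t .
\]
Summing \eqref{eq:riccati} along this sequence and using $Q'\succeq I$ gives $\sum_{t<T}\|\tilde x_t\|^2\le\sum_{t<T}\|u_t-Kx_t\|_H^2$. By \eqref{eq:reg} and Markov's inequality,
\[
\P\big(\mathcal G,\ \|\tilde x_t\|^2>\omega s^2\big)\le\varepsilon_0/(\omega s^2)\le0.01 .
\]
Given the past, $x_t$ is Gaussian with covariance $W'$, or $\Gamma\succeq W'$ if $t=0$. Anderson's inequality and the Chernoff bound give
\[
\P\big(\|x_t\|<5r\sqrt d\big)\le\P(\chi_d^2\le d/400)\le(e/400)^{d/2}\le0.09 .
\]
Let $S^\circ$ be the set of $x\in S$ such that $x\pm2re_i\in S$ for all $i\in[d]$. Suppose that $g=\Gamma^{-1/2}x_t^\star$ lies in the event of (i), that $\|\tilde x_t\|^2\le\omega s^2$, and that $\|x_t\|\ge5r\sqrt d$. Then $x_t\in S^\circ$, because $\Gamma\succeq\omega I$ and $2r\le\sqrt\omega$. Hence
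\begin{equation}\label{eq:core}
\P(x_t\in S^\circ)\ge0.8-0.1-0.01-0.09=0.6 .
\end{equation}

\paragraph{Step 2: The input defines a guess of the secret.}
Choose $\hat x$, linear in $u_t$, so that $K\hat x$ is the $H$-orthogonal projection of $u_t$ onto the range of $K$. Then
\[
\|u_t-Kx_t\|_H^2\ge\|K(\hat x-x_t)\|_H^2\ge\sum_i\gamma_i(\hat x_i-x_{t,i})^2 .
\]
Draw the tag $j$ for time $t$ in advance, whether or not it is used. When $x_t\in S$, write $y_t=(z,e_j)$. Let $\mathcal E_i$ be the event that $x_t\in S$ and $\operatorname{sign}(z_i-\hat x_i)\ne\Xi_{ij}$. On this event $|\hat x_i-x_{t,i}|\ge r$, so
\begin{equation}\label{eq:loss}
\|u_t-Kx_t\|_H^2\ge r^2\sum_i\gamma_i\mathbf 1_{\mathcal E_i}.
\end{equation}

\paragraph{Step 3: The guess is often wrong.}
Call $j$ \emph{fresh} if it has appeared neither in training nor earlier in the run. By (ii) and $m\ge100T$, it is fresh with probability at least $0.98$.

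Condition on $\theta$, $t$, the training data, the run before time $t$, the policy's random seed, a fresh $j$, and all entries of $\Xi$ except $\Xi_{ij}$. Nothing generated so far depends on $\Xi_{ij}$, so it is a uniform sign. Independently of it, $x_t$ has a Gaussian density $\varphi$ with covariance at least $\omega I$. The same observation arises from the state $x$ with $\Xi_{ij}=1$ and from the state $x+2re_i$ with $\Xi_{ij}=-1$, provided both states lie in $S$. The conditional probability of $\mathcal E_i$ is therefore at least
\[
\frac12\int_{S^\circ}\min\{\varphi(x),\varphi(x+2re_i)\}\,dx\ \ge\ \frac12\Big(\int_{S^\circ}\varphi-0.01\Big).
\]
Here Pinsker's inequality bounds the total variation between $\varphi$ and its shift by $r/\sqrt\omega=0.01$. Averaging and using \eqref{eq:core} gives $\P(\mathcal E_i)\ge\frac12(0.6-0.02-0.01)=0.285$. Hence $\P(\mathcal E_i\cap\mathcal G)\ge0.085$. By \eqref{eq:reg} and \eqref{eq:loss},
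\[
\varepsilon_0\ge\E\big[\mathbf 1_{\mathcal G}\Reg(\widehat\pi)\big]\ge0.085\,r^2\sum_i\gamma_i\ge8.5\,\varepsilon_0,
\]
a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Use the construction of Section~\ref{sec:camera} with a single target. Take $\omega=\lambda_{\min}(W')$ and an eigenbasis of $K^\top HK$, so that $\sum_i\gamma_i=\tr(K^\top HK)$. Let $\ell$ be as in Theorem~\ref{thm:ripr}, and set
\[
\tau=\ln(1+100N/m),\qquad\Omega=\{\ell\ge e^\tau\},\qquad s=\Delta/27\in[1,\sqrt{\cI}].
\]
By \eqref{eq:evalue} and Markov's inequality, the expected number of training states in $\Omega$ is at most $Ne^{-\tau}\le m/100$. This is condition (ii).

For (i), let $X=\mathrm{diag}(1-\mu_i)$ in the basis of \eqref{eq:llr}. Then $0\preceq X\preceq I$, and $\|X\|_F^2\le4\cI$ by \eqref{eq:frob}. We have
\[
\ln\ell\big(\Gamma^{1/2}(g+v)\big)\ge\cI-\tfrac12|g^\top Xg-\tr X|-\|v\|\|Xg\|-\tfrac12\|v\|^2 .
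\]
By Chebyshev's and Markov's inequalities, with probability at least $1-\frac2{49}-\frac4{81}>0.9$, both $\frac12|g^\top Xg-\tr X|\le7\sqrt\cI$ and $\|Xg\|\le9\sqrt\cI$. On this event, for all $\|v\|\le s+1\le2s$,
\[
\ln\ell\big(\Gamma^{1/2}(g+v)\big)\ge\cI-(7+18+2)s\sqrt\cI=\cI-\Delta\sqrt\cI=\sqrt{\cI\tau}\ge\tau .
\]
Lemma~\ref{lem:blind} now applies, and $s^2/100\ge10^{-6}\Delta^2$. The failure probability is at least $1/5$ on average over $\Xi$, and hence for some $\Xi$.\qed

\section{Proofs for the Upper Bound}\label{app:upper}

\subsection{Preliminaries}

Let $\Hel(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. It is at most the KL divergence in either direction, and at most twice the total variation. Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ for $p,p'\ge0$, every function $0\le\phi\le M$ satisfies
\begin{equation}\label{eq:hel}
\E_\nu\phi\le2\E_{\nu'}\phi+2M\,\Hel(\nu,\nu').
\end{equation}

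\begin{lemma}[Least squares]\label{lem:ls}
Suppose that the label $z$ and all functions in a finite class $\mathscr G$ have norm at most $\bar b$. Let $g_0(y)=\E[z\mid y]$, and let $\hat g$ minimize the square loss on $n$ i.i.d.\ samples. With probability at least $1-\delta$,
\[
\E\|\hat g-g_0\|^2\le3\min_{g\in\mathscr G}\E\|g-g_0\|^2+O\big(\bar b^2\ln(2|\mathscr G|/\delta)/n\big).
\]
\end{lemma}

\begin{proof}
The variable $Y_g=\|g-z\|^2-\|g_0-z\|^2$ has mean $\E\|g-g_0\|^2$. It satisfies $|Y_g|\le4\bar b^2$ and $\E Y_g^2\le16\bar b^2\E Y_g$. By Bernstein's inequality and a union bound, each empirical mean is within $\frac12\E Y_g+O(\bar b^2\ln(2|\mathscr G|/\delta)/n)$ of $\E Y_g$. Compare $\hat g$ with the best $g$.
\end{proof}

\paragraph{Choice of radii.}
Choose $b=\Os(1)$ so that every centered Gaussian $x\in\R^d$ with covariance at most $\Psi I$ has $\E[(1+\|x\|^2)\mathbf 1\{\|x\|>b\}]\le1/((\kappa+1)n)$.

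In the algorithm and under $\widehat\pi$, feedback acts only on vectors of norm at most $b$. Both plants are stable. Each state is therefore a vector of norm $\Os(1)$ plus a Gaussian of covariance $\Os(1)$, whatever the decoders are. Each label satisfies $\|z\|\le\Os(1)\|x_{s+\kappa}\|^2$. We can thus choose $\bar b\ge b$ with $\bar b=\Os(1)$ so that $\E[\|v\|^2\mathbf 1\{\|v\|>\bar b\}]\le1/n$ for each such state or label $v$. Both radii depend on the target only through $\Psi$.

\subsection{Proof of Proposition~\ref{prop:upper} and Theorem~\ref{thm:upper}}

\paragraph{Step 1: Each decoder is accurate on its own roll-in.}
In stage $s$ we have $x_{s+\kappa}=A^\kappa x_s+\xi+\eta$, where $\eta$ is a centered Gaussian independent of $(\xi,x_s,y_s)$. Odd moments of $\xi$ vanish, so $\E[c_{s+\kappa}\xi\mid x_s,y_s]=2QA^\kappa x_s$. Thus $\E[z\mid y_s]=f_\star(y_s)$, regardless of earlier decoding errors.

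Let $\hat\nu$ be the law of $(\zeta,x_0,y_0,\dots,x_\kappa,y_\kappa)$ in the last stage. Its marginal on $(x_s,y_s)$ is the law sampled in stage $s$. Clipping at $\bar b$ changes both $f_\star$ and the regression function by at most $1/n$ in mean square. By Lemma~\ref{lem:ls} and a union bound, with probability at least $1-\delta$ we have $\E_{\hat\nu}\|[\hat f_s(y_s)]_{\bar b}-x_s\|^2\le\Os(1/\bar n)$ for all $s\le\kappa$. Projection onto a ball is $1$-Lipschitz, so
\begin{equation}\label{eq:stage}
\E_{\hat\nu}\big\|[\hat f_s(y_s)]_b-[x_s]_b\big\|^2\le\Os(1/\bar n)\qquad\text{for all }s\le\kappa .
\end{equation}
We work on this event, which does not involve the target.

\paragraph{Step 2: The roll-in is close to the explorer.}
Let $\nu$ be the corresponding law under the linear explorer. Let $\nu_b$ be the law when the explorer uses $[x_s]_b$ in place of $x_s$. By the choice of $b$, these differ by at most $1/n$ in total variation. The chain rule and \eqref{eq:stage} give
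\[
\KL(\hat\nu\|\nu_b)=\frac12\sum_{t<\kappa}\E_{\hat\nu}\Big\|B\sum_{s\le t}F_{t,s}\big([\hat f_s(y_s)]_b-[x_s]_b\big)\Big\|_{W^{-1}}^2\le\Os(1/\bar n).
\]
Hence $\Hel(\hat\nu,\nu)\le\Os(1/\bar n)$. Put $\phi(x,y)=\|[\hat f_\kappa(y)]_b-[x]_b\|^2\le4b^2$. Write $\E_\Sigma$ for the expectation over $x\sim\cN(0,\Sigma)$ and $y\sim q(\cdot\mid x)$. By \eqref{eq:hel} and \eqref{eq:stage}, $\E_\Sigma\phi\le\Os(1/\bar n)$.

\paragraph{Step 3: Change of measure.}
For every $\tau$, we have $\E_\Gamma\phi\le e^\tau\E_\Sigma\phi+4b^2\,\P_\Gamma(\ln\ell>\tau)$. By \eqref{eq:llr}, under $\cN(0,\Gamma)$ the variable $Y=\ln\ell-\mathsf D$ equals $\sum_ia_i(g_i^2-1)$, where $a_i=(\mu_i-1)/2\le(h-1)/2$. By \eqref{eq:frob}, $\|a\|^2\le h\mathsf D$. For $u>0$ with $u(h-1)<1$,
\[
\ln\E\,e^{uY}=\sum_i\Big(-ua_i-\tfrac12\ln(1-2ua_i)\Big)\le\frac{u^2h\mathsf D}{1-u(h-1)} .
\]
A bound of this form implies $\P(Y>2\sqrt{h\mathsf D\lambda}+(h-1)\lambda)\le e^{-\lambda}$ \citep[Section~2.4]{blm}. Take $\tau=\mathsf D+2\sqrt{h\mathsf D\lambda}+(h-1)\lambda$. Then
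\[
\alpha:=\E_\Gamma\big\|[\hat f_\kappa(y)]_b-x\big\|^2\le2\E_\Gamma\phi+2/n\le\Os\big(e^\tau/\bar n+e^{-\lambda}\big).
\]

\paragraph{Step 4: Closing the loop.}
Under $\pi_\infty$ every state of the target has law $\cN(0,\Gamma)$. By the chain rule, the KL divergence from the law of states and observations under $\pi_\infty$ to that under $\widehat\pi$ is
\[
\frac T2\,\E_\Gamma\big\|B'K([\hat f_\kappa(y)]_b-x)\big\|_{W'^{-1}}^2\le\Os(\alpha).
\]
Apply \eqref{eq:hel} to $\|[\hat f_\kappa(y_t)]_b-x_t\|^2\mathbf 1\{\|x_t\|\le\bar b\}$, which is at most $4\bar b^2$. The event $\|x_t\|>\bar b$ contributes at most $4/n$. So $\E_{\widehat\pi}\|[\hat f_\kappa(y_t)]_b-x_t\|^2\le\Os(\alpha+1/n)$ for each $t<T$. With \eqref{eq:reg}, this proves Proposition~\ref{prop:upper}.

For Theorem~\ref{thm:upper}, use an explorer for a minimizer $\Sigma$ of \eqref{eq:I}. Theorem~\ref{thm:ripr} allows $h=1$. The choice $\lambda=(\sqrt{\ln\bar n}-\sqrt\cI)^2$ gives $\bar n^{-1}e^{\cI+2\sqrt{\cI\lambda}}=e^{-\lambda}$.\qed

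\section{Proofs for the Corollaries and Extensions}\label{app:ext}

\subsection{Proof of Corollaries~\ref{cor:copies} and~\ref{cor:ol}}

If $(\Phi_j,Z)$ is stationary for one copy, then $(\Phi_j\otimes I_k,Z\otimes I_k)$ is stationary for $k$ copies. By Theorem~\ref{thm:ripr}, the exponent for $k$ copies is exactly $k\cI$. The minimum is attained, so $\cI=0$ if and only if $\Gamma\in\cR$. With the product explorer, $\Psi$, $\kappa$ and $\lambda_{\min}(W')$ do not depend on $k$. Both $\tr(K^\top HK)$ and the optimal cost are proportional to $k$. Corollary~\ref{cor:copies} now follows from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:lower} with $m=100T$.

In an open-loop episode, given the inputs, $x_t$ is a fixed vector plus $\cN(0,\Sol)$. Apply Theorem~\ref{thm:ripr} and \eqref{eq:water} to the auxiliary source $(A,B,W)=(0,I,\Sol)$. We obtain $\Sigma$ with $\Sigma\succeq\Sol$, $\Sigma\succeq\Gamma$ and $\KL(\Gamma\|\Sigma)=\cI_{\mathrm{ol}}$, whose likelihood ratio satisfies \eqref{eq:evalue} for open-loop learners. The proof of Theorem~\ref{thm:lower} uses nothing else about the source. For the upper bound, use the explorer $u_{0:\kappa-1}=\cC_\kappa^\dagger(\Sigma-\Sol)^{1/2}\zeta$. Its feedback gains vanish, so the algorithm of Section~\ref{sec:alg} is open-loop.\qed

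\subsection{Proof of Theorem~\ref{thm:family}}

For a target in $\cT$, write $\bar v=\tr\Gamma/d\ge1$. The quantity maximized in $\cI_\cT$ equals $\KL(\Gamma\|\bar vI)$, and $\bar vI/h\preceq\Gamma\preceq h\bar vI$.

\paragraph{Lower bound.}
Fix a target attaining $\cI_\cT$, and conjugate it by a Haar-distributed orthogonal matrix $\theta$. Let
\[
\ell_0(x)=(\det\Gamma)^{-1/2}\big(\|x\|/\|\Gamma^{-1/2}x\|\big)^d .
\]
On the unit sphere, $\ell_0$ is the density of the direction of $\cN(0,\Gamma)$ with respect to the uniform law. Hence $\E_\theta\,\ell_0(\theta^\top x)=1$ for each $x\ne0$. We apply Lemma~\ref{lem:blind} with $\omega=1$, $\gamma_i=\gamma$, $m=100T$ and
\[
\tau=\ln(100N),\qquad\Omega_\theta=\{x\ne0:\ell_0(\theta^\top x)\ge e^\tau\},\qquad s=\Delta/C_h .
\]
Until a state first enters $S_\theta$, training agrees with a run in which the camera always emits $(x,0)$. That run is independent of $\theta$. So the probability of seeing any tag is at most $Ne^{-\tau}=0.01$, which gives (ii).

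By symmetry it suffices to check (i) at $\theta=I$. Put $X=\Gamma/\bar v-I$. Then $\tr X=0$ and $\|X\|\le h$, and $\|X\|_F^2\le4h\cI_\cT$ by \eqref{eq:frob}. Moreover
\[
\ln\ell_0(\Gamma^{1/2}z)=\cI_\cT+\frac d2\ln\Big(1+\frac{z^\top Xz}{\|z\|^2}\Big)\ge\cI_\cT-\frac{dh}2\cdot\frac{|z^\top Xz|}{\|z\|^2},
\]
since the argument of the logarithm is at least $1/h$. From $\cI_\cT\le\frac d2\ln h$ and $1\le s\le\sqrt{\cI_\cT}/C_h$ we get $2s\le\sqrt d/4$ and $d\ge10^4$. By Chebyshev's and Markov's inequalities, with probability at least $1-\frac2{64}-\frac1{36}-\frac{11}d>0.9$,
\[
|g^\top Xg|\le8\|X\|_F,\qquad\|Xg\|\le6\|X\|_F,\qquad\|g\|\ge\tfrac34\sqrt d .
\]
On this event, let $z=g+v$ with $\|v\|\le2s$. Then $\|z\|^2\ge d/4$ and
\[
|z^\top Xz|\le(8+24s)\|X\|_F+4hs^2\le68hs\sqrt{\cI_\cT}.
\]
Thus $\ln\ell_0(\Gamma^{1/2}z)\ge\cI_\cT-C_hs\sqrt{\cI_\cT}=\sqrt{\cI_\cT\tau}\ge\tau$. Lemma~\ref{lem:blind} and averaging over $(\theta,\Xi)$ prove the first claim.

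\paragraph{Upper bound.}
For each $v\in\{1,1+\frac1d,1+\frac2d,\dots\}$ with $v\le\Psi+1$, run the algorithm with the explorer $u_0=-x_0/2+\sqrt{v-1}\,\zeta$ for $vI$. There are $\Os(1)$ runs, so the union bound over them costs only a factor $\Os(1)$. Once the target is revealed, use the run with $v\in[\bar v,\bar v+1/d)$. Then $\Gamma\preceq hvI$ and
\[
\KL(\Gamma\|vI)=\KL(\Gamma\|\bar vI)+\tfrac d2\psi(\bar v/v)\le\cI_\cT+\tfrac12 .
\]
Proposition~\ref{prop:upper} gives the second claim.\qed

\subsection{Derivation of \eqref{eq:specht}}

The problem decouples in an eigenbasis of $Q'$. For an eigenvalue $\sigma\in[1,1+\rho]$, the Riccati solution $p\ge1$ solves $p=\sigma+\frac p{4(1+p)}$. The corresponding eigenvalue of $K^\top HK$ is $\frac{p^2}{4(1+p)}\ge\frac18$, and that of $\Gamma$ is $v(\sigma)=(1-\frac1{4(1+p)^2})^{-1}$. The function $v$ has a continuous negative derivative on $[1,2]$, so $h=v(1)/v(1+\rho)=1+\Theta(\rho)$.

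After rescaling, the eigenvalues of $\Gamma$ range freely over $[1,h]$. If their mean is $a$, then by concavity the mean of their logarithms is at least $(a-1)\frac{\ln h}{h-1}$. Equality holds when each eigenvalue is $1$ or $h$. Therefore
\[
\frac2d\,\cI_\cT\le\max_{a\in[1,h]}\Big(\ln a-(a-1)\frac{\ln h}{h-1}\Big)=\psi\Big(\frac{\ln h}{h-1}\Big),
\]
which is the logarithm of the ratio of \citet{specht}. Rounding the optimal fraction of eigenvalues equal to $h$ to a multiple of $1/d$ loses $O(1/d)$. Finally, $\frac{\ln h}{h-1}=1-\Theta(\rho)$, so the right side is $\Theta(\rho^2)$.\qed

\end{document}
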